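# Welfare Limits of Indemnity Regulation under Community Rating: Sharp Guarantees, Extremal Markets, and Take-up Floors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Braouezec and Cagnol (2023) propose to regulate a monopolist insurer that sells a single contract by fixing the indemnity and leaving the premium free. We determine how much of the second best (the best contract that makes no loss) this policy can guarantee. For every smooth, strictly risk-averse utility, the worst-case share over distributions with a convex average probability of damage is exactly $z^{1/(1-z)}$, where $z$ is the ratio of marginal utilities without and with the loss. On a wider class of distributions, which contains every Beta distribution with $\alpha\ge1$, the worst-case share is zero. On that same class, under constant absolute risk aversion, a minimum take-up rate secures one half of the second best, and one half is optimal.

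*Keywords:* Insurance, community rating, adverse selection, second best, worst-case welfare

## 1. Introduction

Under pure community rating, an insurer offers the same contract to all agents, whatever their risk. Braouezec and Cagnol [3] analyze this rule in the monopoly model of Stiglitz [18]. They prove that the profit-maximizing premium is unique under conditions that include the convexity of the average probability of damage $A$, and then turn to regulation. Since marginal cost pricing creates a deficit, the usual remedy would be the second best, which maximizes welfare subject to a break-even constraint. They propose a lighter policy, in which the regulator picks the indemnity and the insurer then picks the premium. Their simulations favor this policy over laissez-faire, but they give no theoretical result on the welfare it achieves.

The present paper asks how far this policy can go. We measure it by the share of second-best welfare that it delivers, and compare it with two other one-variable policies. One regulates the premium. The other imposes a minimum take-up rate, a possibility that Section 3.4 of [3] mentions without analysis. Throughout, the utility $U$ is smooth with $U'>0>U''$, and the regulator knows the distribution of types.

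Our first result is an exact guarantee. Let $z=U'(W_0)/U'(W_0-L)$, where $W_0$ is the wealth and $L$ the loss. When $A$ is convex, indemnity regulation delivers at least the share $z^{1/(1-z)}$, and for no utility can this constant be raised (Propositions 1 and 2). With constant absolute risk aversion (CARA) at the benchmark level of [3], the constant is about 0.65%. The guarantee improves when claims are rare: with convex $A$ and a mean probability of damage of 5%, it exceeds 35%.

Our second result concerns a weaker form of convexity, namely that $(1-A(\theta))/(1-\theta)$ is nondecreasing in the marginal type $\theta$. For every utility, we construct markets with this property, and with an increasing hazard rate, in which indemnity regulation and premium regulation each deliver an arbitrarily small share (Proposition 2).

Our third result is that a change of instrument restores a guarantee. Under CARA utility and the weaker condition, an explicit minimum take-up rate secures one half of the second best at every level of risk aversion. One half is optimal (Proposition 3). Still under CARA, an exact take-up target secures a positive share, 32% at the benchmark, with no shape restriction on the distribution (Proposition 4).

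These are worst-case statements. The extremal markets are thin, in that only agents with a very high risk can be insured without a deficit. They do not contradict the simulations of [3], but they show what can be deduced from its hypotheses.

Section 2 reviews related work and Section 3 presents the model. Section 4 treats the indemnity and the premium, and Section 5 treats the take-up rate. The longer proofs are in the appendix.

## 2. Brief Literature Review

*Market Power and Selection.* The unregulated monopolist's menu is studied in [18] and [4]. It is compared with competitive outcomes in [9] and with oligopoly in [10]. For a contract of fixed quality, [8] measures the welfare cost of average cost pricing and [15] adds market power, while [19] lets firms choose quality. Coverage regulation in a competitive market is analyzed in [14]. Our extremal markets lie close to the boundary of the no-trade condition of Hendren [12].

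*Choice of a Regulatory Instrument.* The comparison of price, quality and quantity regulation goes back to Spence [17] and Sheshinski [16]. Prices and quantities are compared under private information in [2], and [11] minimizes the worst-case regret of an uninformed regulator. Our regulator is informed but controls only one variable. We know of no earlier worst-case comparison of these instruments with the second best under adverse selection.

*Welfare Bounds for Monopoly Pricing.* Without selection, bounds based on the curvature of demand appear in [1], and the constant $1/e$ is classical under an increasing hazard rate (see [7]). Cole and Roughgarden [6] obtain $\alpha^{1/(1-\alpha)}$ for $\alpha$-strongly regular distributions; see also [5, Lemma 11]. We borrow from this literature the integration of a bound on the hazard rate. There, the constant falls below $1/e$ because of heavy tails. In Proposition 1 it does so although the hazard rate increases, and its argument is a ratio of marginal utilities. Our second construction adapts the idea of an equal-revenue demand curve, as used for instance in [13].

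## 3. A Model of Community Rating with Three Instruments

### 3.1. Assumptions and Discussion

We use the model of [3]. An agent of type $\theta\in[0,1]$ has wealth $W_0$ and loses $L\in(0,W_0]$ with probability $\theta$. The common utility $U$ is $\mathcal C^2$ on $[W_0-L,W_0]$, with $U'>0>U''$. We need no assumption on the monotonicity of $U''$. For an indemnity $R\in[0,L]$, the willingness-to-pay $\bar P(\theta,R)$ is the unique $P\in[0,R]$ such that

$$\theta\,[U(W_0-L+R-P)-U(W_0-L)]=(1-\theta)\,[U(W_0)-U(W_0-P)].\tag{1}$$

Types follow a distribution $\mu$ whose density $f$ is positive and $\mathcal C^1$ on $(0,1)$. We write $\mathcal M_1$ for the set of these distributions. At the premium $\bar P(\theta,R)$, the policyholders are the types in $[\theta,1]$, so we identify a contract with the pair $(\theta,R)$. The take-up rate and the average probability of damage are

$$Q(\theta)=\mu([\theta,1]),\qquad A(\theta)=\frac1{Q(\theta)}\int_\theta^1x\,d\mu(x),\qquad A(1)=1.$$

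The mean type is $E=A(0)$. With $w(x,R)=\bar P(x,R)-xR$, the profit and the social welfare are

$$\Pi(\theta,R)=Q(\theta)\,[\bar P(\theta,R)-RA(\theta)],\qquad \mathrm{SW}(\theta,R)=\int_\theta^1w(x,R)\,d\mu(x).$$

### 3.2. The No-Claim Ratio and its Properties

Let $m(\theta)=A(\theta)-\theta$, let $H=f/Q$ be the hazard rate, and define

$$N(\theta)=Q(\theta)(1-A(\theta)),\qquad Z(\theta)=\frac{1-A(\theta)}{1-\theta}\in(0,1).$$

Thus $N$ is the mass of policyholders who make no claim. The ratio $Z$ compares the no-claim probability of the average policyholder with that of the marginal one. Direct computation gives

$$A'=Hm,\qquad m=(1-Z)(1-\theta),\qquad Z'=\frac{Z-A'}{1-\theta},\qquad-\frac{N'}N=\frac{(1-\theta)f}{N}=\frac{A'}{mZ}.\tag{2}$$

**Definition 1.** *As in [3], $\mathcal M_2$ consists of the $\mu\in\mathcal M_1$ whose density is equivalent at $1$ to a multiple of $(1-\theta)^s$ for some $s>-1$, and $\mathcal M_3$ consists of the $\mu\in\mathcal M_2$ for which $A$ is convex. We let $\mathcal M_*$ consist of the $\mu\in\mathcal M_1$ for which $Z$ is nondecreasing, that is, $A'\le Z$.*

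**Fact 1.** *The class $\mathcal M_*$ contains $\mathcal M_3$ and every $\mathrm{Beta}(\alpha,\beta)$ distribution with $\alpha\ge1$.*

*Proof —* $Z(\theta)$ is the slope of the chord of $A$ over $[\theta,1]$, which proves the first claim. It is also the mean of $(1-X)/(1-\theta)$ given $X\ge\theta$, where $X\sim\mu$. In the Beta case this variable has a density proportional to $v^{\beta-1}(1-(1-\theta)v)^{\alpha-1}$ on $(0,1)$. For $\alpha\ge1$, these densities increase with $\theta$ in the likelihood ratio order. □

### 3.3. The Second Best and the Regulated Outcomes

A contract is *feasible* if $\Pi(\theta,R)\ge0$. The second-best welfare is

$$\mathrm{SB}=\max\{\mathrm{SW}(\theta,R):\Pi(\theta,R)\ge0\}.$$

The maximum exists by compactness. We consider only markets with $\mathrm{SB}>0$. A feasible contract with positive welfare has $R>0$ and $0<\theta<1$, since $\Pi(0,R)=-RE$.

**Definition 2.** *A contract is an outcome of*

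- *indemnity regulation if it maximizes $\Pi$ among contracts with the same indemnity;*
- *premium regulation if it maximizes $\Pi$ among contracts with the same premium;*
- *the take-up floor $Q(\bar\theta)$ if it maximizes $\Pi$ on $[0,\bar\theta]\times[0,L]$.*

*We write $\mathrm{SW}_R$, $\mathrm{SW}_P$ and $\mathrm{SW}_Q$ for the supremum of welfare over all outcomes of the respective kind.*

In each case the insurer can secure zero profit, so all outcomes are feasible. The number $\mathrm{SW}_R$ is the value of the regulator's problem (36) in [3]. It also bounds the welfare under any floor or cap on the indemnity, and under laissez-faire. Likewise, $\mathrm{SW}_P$ covers premium caps. The suprema break the insurer's ties in the regulator's favor, but our positive results hold however ties are broken.

Preferences enter through

$$z=\frac{U'(W_0)}{U'(W_0-L)}\in(0,1),\qquad\zeta(R)=\frac{U(W_0)-U(W_0-R)}{R\,U'(W_0-L)}.$$

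By Taylor's formula, there are constants $\gamma,\gamma_0>0$ such that

$$\zeta(R)=z+\gamma R+o(R)\ \text{ as }R\to0,\qquad\zeta(R)\ge z+\gamma_0R\ \text{ on }(0,L].\tag{3}$$

**Lemma 1.** *Let $R\in(0,L]$.*

(i) *$\bar P(\cdot,R)$ is strictly concave, and $w(\cdot,R)\ge0$.*

(ii) *$1-\bar P(\theta,R)/R\ge(1-\theta)\zeta(R)$. As $\theta\to1$, the two sides differ by $O((1-\theta)^2)$, uniformly in $R$.*

(iii) *$\mathrm{SW}(\theta,R)/N(\theta)$ is nondecreasing in $\theta$.*

(iv) *If $\mu\in\mathcal M_*$ and $(\theta_0,R)$ is feasible, then so is $(\theta,R)$ for every $\theta\ge\theta_0$.*

## 4. The Exact Guarantee of Indemnity Regulation

### 4.1. A Convex Average Probability of Damage

Let $\Gamma(x)=x^{1/(1-x)}$. This function increases on $(0,1)$ from $0$ to $1/e$.

**Proposition 1.** *Let $\mu\in\mathcal M_3$, and let $(\theta_0,R)$ be feasible with positive welfare. Every maximizer $\theta_1$ of $\Pi(\cdot,R)$ satisfies*

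$$\mathrm{SW}(\theta_1,R)\ge\Gamma(\max\{z,1-E\})\;\mathrm{SW}(\theta_0,R).$$

*In particular, $\mathrm{SW}_R\ge\Gamma(z)\,\mathrm{SB}$.*

The regulator obtains this guarantee by imposing the second-best indemnity. We show next that, in the worst case, no other indemnity does better.

### 4.2. Extremal Markets

Set $\beta=z/(1-z)$. The $\mathrm{Beta}(1,\beta)$ distribution has $Z\equiv z$, and by Lemma 1(ii) it just fails to admit a profitable contract. We perturb it.

**Definition 3.** *A profile is a function $c\in\mathcal C^1([0,\infty))\cap\mathcal C^2((0,\infty))$ such that $c(0)=0<c'(0)$, $c'$ is bounded, $c'(v)=c'(0)+O(v)$ at $0$, and $c(v)<0$ for all large $v$. We write $S(v)=v^\beta c(v)$ and $S^*=\max S>0$.*

**Lemma 2.** *Let $c$ be a profile. For small $\varepsilon>0$, there is $\mu_\varepsilon\in\mathcal M_2$ with $\mathrm{SB}>0$ such that*

$$1-A(1-u)=zu+\varepsilon^3c(u/\varepsilon^2),\qquad u\in[0,1].\tag{4}$$

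*As $\varepsilon\to0$, we have $1-E\to z$ and*

$$\limsup\frac{\max\{\mathrm{SW}_R,\mathrm{SW}_P\}}{\mathrm{SB}}\le\frac{\sup_{v>0}vS'(v)}{(\beta+1)S^*},\qquad\limsup\frac{\mathrm{SW}_Q}{\mathrm{SB}}\le\frac12.\tag{5}$$

After $1-\theta$ is rescaled to $v$ and $R$ to $r$, profit becomes $rv^\beta(c(v)-rv)$ and welfare becomes $rv^{\beta+1}$. If $v$ is fixed, profit is a parabola in $r$, and the insurer offers half of the break-even indemnity. If $r$ is fixed, the insurer's choice depends on the shape of $c$, which we can select to induce heavy exclusion.

**Proposition 2.** *Fix any $U$, $W_0$ and $L$ as in Section 3.1.*

(i) *We have*

$$\inf_{\mu\in\mathcal M_3}\frac{\mathrm{SW}_R}{\mathrm{SB}}=\inf_{\mu\in\mathcal M_3}\frac{\max\{\mathrm{SW}_R,\mathrm{SW}_P\}}{\mathrm{SB}}=z^{1/(1-z)}.$$

(ii) *Over the distributions in $\mathcal M_2\cap\mathcal M_*$ with an increasing hazard rate, the infimum of $\max\{\mathrm{SW}_R,\mathrm{SW}_P\}/\mathrm{SB}$ is zero.*

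*Proof —* (i) For $\delta\in(0,z)$, take a smooth concave profile with $c(v)=1-v$ for $v\ge\delta$. One is obtained by rounding the corner of $\min\{Mv,1-v\}$ for large $M$. By (4), $A$ is convex, so $\mu_\varepsilon\in\mathcal M_3$.

We have $(\beta+1)S^*\ge(\beta+1)S(z)=z^\beta$. For $v\ge\delta$,

$$vS'(v)=v^\beta(\beta-(\beta+1)v)\le z^{2\beta+1},$$

because this expression is largest at $v=z^2$. For $v\le\delta$, concavity gives $vc'(v)\le c(v)\le1$. Hence $vS'(v)\le(\beta+1)\delta^\beta$, which is below $z^{2\beta+1}$ when $\delta$ is small. The first bound in (5) is then at most $z^{\beta+1}=\Gamma(z)$. Proposition 1 gives the reverse inequality.

(ii) Put $\xi=v^{\beta+1}$ and $\ell(\xi)=\ln(1+\xi)/\xi$. For $\delta\in(0,1)$, take $c(v)=v(\ell(\xi)-\delta)$. Since $\xi\ell'=1/(1+\xi)-\ell$,

$$c'(v)=\frac{\beta+1}{1+\xi}-\beta\ell(\xi)-\delta.$$

Thus $c$ is a profile, and both $vc''$ and $v(c/v)'$ are bounded.

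Write $1-\theta=\varepsilon^2v$. Then $Z=z+\varepsilon(\ell(\xi)-\delta)$ decreases in $v$, so $\mu_\varepsilon\in\mathcal M_*$. By (2),

$$H=\frac1{\varepsilon^2v}\cdot\frac{z+\varepsilon c'(v)}{1-z-\varepsilon c(v)/v}.$$

It follows that $d\ln H/d\ln v=-1+O(\varepsilon)$ uniformly, so $H$ increases in $\theta$ for small $\varepsilon$.

Finally, $S=\ln(1+\xi)-\delta\xi$, which gives $vS'\le\beta+1$ and $S^*=\ln(1/\delta)-1+\delta$. The first bound in (5) is at most $1/S^*$, and this tends to $0$ with $\delta$. □

**Remark 1.** These markets have $A'(1)>z$, so they satisfy the profitability condition $A'(1)>\zeta(R)$ of [3] for small $R$. Since $1-E\to z$, part (i) also shows that $\Gamma$ cannot be replaced in Proposition 1 by a larger continuous function.

## 5. Should the Take-up Rate be Regulated Instead?

### 5.1. The Insurer's Choice of Indemnity

In this section the utility is CARA, as in the simulations of [3]: $U(W)=1-e^{-\lambda W}$. We measure money in units of $1/\lambda$, so that the loss is $\rho=\lambda L$ and $z=e^{-\rho}$. Let $\sigma(x)=e^x/(1+e^x)$, with inverse $\operatorname{logit}$. Solving (1) gives

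$$\bar P(\theta,R)=\ln\frac{\theta e^\rho+1-\theta}{\theta e^{\rho-R}+1-\theta}=\int_0^R\sigma(\operatorname{logit}\theta+\rho-s)\,ds.\tag{6}$$

In particular, $w(x,\cdot)$ is nondecreasing and concave on $[0,\rho]$, and it vanishes at $0$. For $\theta\in(0,1)$, define

$$d(\theta)=\operatorname{logit}A(\theta)-\operatorname{logit}\theta,\qquad t(\theta)=\rho-d(\theta),\qquad k(\theta)=e^{d(\theta)}-1=\frac{1-Z(\theta)}{\theta Z(\theta)}.\tag{7}$$

By (6), the unique maximizer of $\Pi(\theta,\cdot)$ is $\max\{t(\theta),0\}$. When $t(\theta)>0$, the number $d(\theta)$ is therefore the deductible chosen by the insurer.

**Lemma 3.** *Let $\mu\in\mathcal M_1$, and let $(\theta,2y)$ be feasible with positive welfare. Then $t(\theta)\ge y-\ln(\sinh y/y)$. If $A(\theta)\ge1/2$, then $t(\theta)\ge y$.*

### 5.2. A Take-up Floor Secures One Half

Two difficulties remain. First, when $A<1/2$, an insurer required to serve the second-best group may offer much less than half of the second-best indemnity. The regulator can respond by relaxing the floor, at a cost that the next lemma controls.

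**Lemma 4.** *Let $\mu\in\mathcal M_*$, and let $(\theta_0,2y)$ be feasible with positive welfare. There is a unique $\theta_1\in(0,1)$ with $t(\theta_1)=y$, and*

$$\mathrm{SW}(\theta_1,y)\ge\tfrac12\,\mathrm{SW}(\theta_0,2y).$$

Second, the insurer may exceed the floor by selling a smaller indemnity to more agents. Write $\Phi(\theta)=\mathrm{SW}(\theta,t(\theta))$ and $\Psi(\theta)=\Pi(\theta,t(\theta))$.

**Lemma 5.** *If $\mu\in\mathcal M_*$, then $t$ is increasing, and $\Phi/\Psi$ is nonincreasing on the interval $\{\theta:0<t(\theta)\le\rho/2\}$.*

**Proposition 3.** *Assume CARA utility and $\mu\in\mathcal M_*$. Let $R_0$ be a second-best indemnity, and let $\bar\theta$ solve $t(\bar\theta)=R_0/2$. Every outcome of the take-up floor $Q(\bar\theta)$ has positive profit and welfare at least $\mathrm{SB}/2$. Moreover, for every $\rho>0$,*

$$\inf_{\mu\in\mathcal M_*}\frac{\mathrm{SW}_Q}{\mathrm{SB}}=\inf_{\mu\in\mathcal M_3}\frac{\mathrm{SW}_Q}{\mathrm{SB}}=\frac12.$$

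*Proof —* An outcome $(\theta,R)$ has $\theta\le\bar\theta$ and profit at least $\Psi(\bar\theta)>0$. Hence $R=t(\theta)$ and $0<t(\theta)\le t(\bar\theta)\le\rho/2$. Lemmas 5 and 4 give

$$\Phi(\theta)\ge\Phi(\bar\theta)\,\frac{\Psi(\theta)}{\Psi(\bar\theta)}\ge\Phi(\bar\theta)\ge\frac{\mathrm{SB}}2.$$

The second bound in (5), applied to a concave profile, shows that the constant is optimal. □

Under CARA and on $\mathcal M_*$, the best floor thus achieves at least half the welfare of either other instrument. By Proposition 2(ii), it can exceed both by an arbitrarily large factor.

### 5.3. Arbitrary Distributions and Comparison

If the regulator fixes the take-up rate exactly, a guarantee survives without any shape restriction.

**Proposition 4.** *Assume CARA utility and $\mu\in\mathcal M_1$. Let $(\theta_0,R_0)$ be a second-best contract. If the regulator imposes $\theta=\theta_0$ and the insurer chooses the indemnity, welfare is at least*

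$$\frac1\rho\ln\Big(\frac\rho{1-e^{-\rho}}\Big)\,\mathrm{SB}.$$

*Proof —* The function $\ln(\sinh y/y)$ vanishes at $0$ and is convex, being the cumulant generating function of the uniform law on $[-1,1]$. Its ratio to $y$ is therefore nondecreasing. With $y=R_0/2\le\rho/2$, Lemma 3 gives

$$\frac{t(\theta_0)}{R_0}\ge\frac12-\frac1\rho\ln\frac{\sinh(\rho/2)}{\rho/2}=\frac1\rho\ln\frac\rho{1-e^{-\rho}}>0.$$

This bound is at most $1/2$. The conclusion follows because $\mathrm{SW}(\theta_0,\cdot)$ is nondecreasing, concave and zero at $0$. □

Table 1 evaluates the guarantees. The benchmark of [3] is $\rho=5$.

| $\rho$ | Indemnity, $\mathcal M_3$ | Indemnity, $\mathcal M_*$ | Take-up floor, $\mathcal M_3$ or $\mathcal M_*$ | Exact take-up, $\mathcal M_1$ |
|---|---|---|---|---|
| 1 | 20.6% | 0 | 50% | ≥ 45% |
| 2.5 | 6.6% | 0 | 50% | ≥ 40% |
| 5 | 0.65% | 0 | 50% | ≥ 32% |
| 10 | 0.0045% | 0 | 50% | ≥ 23% |

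Table 1: Worst-case share of second-best welfare under CARA utility. The last column is a lower bound. The others are exact infima, rounded.

## 6. Conclusion

Under the convexity hypothesis of [3], indemnity regulation guarantees exactly the share $z^{1/(1-z)}$ of the second best. With CARA utility, this share decays exponentially in risk aversion. On the wider class $\mathcal M_*$ there is no positive guarantee, whereas under CARA a take-up floor guarantees one half on both classes.

Several questions remain. We proved the guarantee for take-up floors only under CARA, although Lemma 2 shows that no utility allows more than one half. We do not claim that Proposition 4 is sharp. For premium regulation on $\mathcal M_3$, we showed only that its guarantee is no better than that of indemnity regulation.

## Appendix A. Proofs

**Proof of Lemma 1** — (i) Let $G(\theta,P)$ be the left side of (1) minus the right side. We have $G_\theta>0$, $G_P<0$, $G_{\theta\theta}=0$ and $G_{PP}<0$. Since $R\le L$,

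$$G_{\theta P}=U'(W_0-P)-U'(W_0-P-L+R)\le0.$$

Implicit differentiation gives $\bar P_\theta=-G_\theta/G_P>0$ and

$$\bar P_{\theta\theta}=-\frac{2G_{\theta P}\bar P_\theta+G_{PP}\bar P_\theta^2}{G_P}<0.$$

This is the computation of [3, Proposition 1], for which $U''<0$ suffices. As $\bar P(0,R)=0$ and $\bar P(1,R)=R$, we get $w\ge0$.

(ii) We have $\bar P_\theta(1,R)=R\zeta(R)$, so the inequality says that $\bar P$ lies below its tangent at $1$. Put $u=1-\theta$ and $Y=R-\bar P$. By (1) and the concavity of $U$,

$$\theta\,Y\,U'(W_0-L+Y)\le uR\,\zeta(R)\,U'(W_0-L).$$

This first gives $Y=O(u)$. Since $U'$ is Lipschitz and bounded away from zero, it then gives $Y/R\le u\zeta(R)(1+O(u))$. As $\zeta\le1$, all constants are uniform in $R$.

(iii) The function $w(\cdot,R)$ is concave and vanishes at $1$, so $w(x,R)/(1-x)$ is nondecreasing. The ratio $\mathrm{SW}/N$ is its average over $[\theta,1]$ with weight $(1-x)\,d\mu(x)$.

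(iv) For $\theta<1$, feasibility reads $(1-\bar P/R)/(1-\theta)\le Z(\theta)$. The left side decreases by (i), and the right side is nondecreasing. □

**Proof of Proposition 1** — The average profit $\mathcal R(\theta)=\bar P(\theta,R)-RA(\theta)$ is strictly concave, with $\mathcal R(0)<0$, $\mathcal R(\theta_0)\ge0$ and $\mathcal R(1)=0$. Hence the maximal profit is positive and $\theta_1\in(0,1)$. If $\theta_1\le\theta_0$, the result follows from $w\ge0$.

Suppose that $\Delta=\theta_1-\theta_0>0$. Use subscripts $0$ and $1$ for values at $\theta_0$ and $\theta_1$, and put $s=A'(\theta_1)\in(0,Z_1]$. The first-order condition is $\mathcal R'(\theta_1)=H_1\mathcal R_1$. By concavity, $0\le\mathcal R_0\le\mathcal R_1(1-H_1\Delta)$, so

$$\Delta\le1/H_1=m_1/s.$$

For $v\in[0,\Delta]$, convexity gives $A'(\theta_1-v)\le s$, and hence $m(\theta_1-v)\ge m_1+(1-s)v$. Integrating $H=A'/m$,

$$\ln\frac{Q_0}{Q_1}\le\int_0^{m_1/s}\frac{s\,dv}{m_1+(1-s)v}=\frac{s\ln(1/s)}{1-s}\le\frac{Z_1\ln(1/Z_1)}{1-Z_1}.$$

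The last step holds because the derivative of $s\ln(1/s)/(1-s)$ is $(s-1-\ln s)/(1-s)^2\ge0$. Also,

$$1-A_0\le1-A_1+s\Delta\le1-A_1+m_1=\frac{1-A_1}{Z_1}.$$

Together these bounds give $N_1/N_0\ge\Gamma(Z_1)$.

Positive profit and Lemma 1(ii) give $Z_1>\zeta(R)>z$, and Fact 1 gives $Z_1\ge Z(0)=1-E$. Lemma 1(iii) completes the proof. □

**Proof of Lemma 2** — We construct the distribution, rescale the market, and pass to the limit.

*Step 1: the distribution.* Let $\eta=\varepsilon^2$, let $B(u)$ be the right side of (4), and write $u=\eta v$. Both $B'(u)$ and $B(u)/u$ equal $z+O(\varepsilon)$ uniformly. Define

$$q(u)=\exp\Big(-\int_u^1\frac{B'(s)}{s-B(s)}\,ds\Big),\qquad\text{so that}\qquad\frac{uq'(u)}{q(u)}=\beta_\varepsilon(v):=\frac{z+\varepsilon c'(v)}{1-z-\varepsilon c(v)/v}.$$

Here $\beta_\varepsilon=\beta+O(\varepsilon)$ uniformly, and $\beta_\varepsilon(v)=\beta_\varepsilon(0)+O(v)$ at $0$. Thus $q$ is $\mathcal C^2$ on $(0,1)$ and increases from $0$ to $1$, and $q'$ is equivalent at $0$ to a multiple of $u^{\beta_\varepsilon(0)-1}$. So $Q(\theta)=q(1-\theta)$ defines $\mu_\varepsilon\in\mathcal M_2$.

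The derivative of $q(u)(u-B(u))$ is $q(u)$. Hence

$$m(1-u)=\frac1{q(u)}\int_0^uq(s)\,ds=u-B(u),$$

which is (4). In particular, $1-E=B(1)\to z$.

*Step 2: rescaling.* Write $\theta=1-\eta v$ and $R=\varepsilon r/\gamma$. By Lemma 1(ii) and (3), a feasible contract with $v,r>0$ satisfies $c(v)/v\ge\gamma_0r/\gamma$. Such pairs $(v,r)$ therefore lie in a bounded set that does not depend on $\varepsilon$.

Uniformly on bounded sets, $q(\eta v)/q(\eta)=v^{\beta+O(\varepsilon)}\to v^\beta$. By Lemma 1(ii) and (3), also uniformly on bounded sets,

$$1-\bar P/R=\eta v\,(z+\varepsilon r+o(\varepsilon)).$$

Now $\Pi=QR\,[B-(1-\bar P/R)]$, and $w(x,R)=R(1-x)(1-z+o(1))$ for $x\ge\theta$. With $\kappa=q(\eta)\eta\varepsilon/\gamma$, we obtain

$$\frac\Pi{\varepsilon\kappa}\to\pi(v,r):=r\,[S(v)-rv^{\beta+1}],\qquad\frac{\mathrm{SW}}{z(1-z)\kappa}\to rv^{\beta+1},\tag{A.1}$$

uniformly on bounded sets. Any fixed pair with $0<r<c(v)/v$ is feasible for small $\varepsilon$. Hence the rescaled second best has lower limit at least $S^*$.

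*Step 3: limits of outcomes.* For a given instrument, take $\varepsilon_n\to0$ and outcomes whose rescaled welfare tends to the upper limit of the instrument's rescaled value. We may assume that this limit is positive. Outcomes are feasible, so along a subsequence $(v_n,r_n)\to(v,r)$ with $v,r>0$.

Fix $v'>0$. Under indemnity regulation, the insurer could choose $(v',r_n)$. Under premium regulation, it could choose $(v',r_n')$ for some $r_n'$ with $r_n'/r_n\to1$, because $\bar P=R(1-O(\eta))$ and $\bar P$ is continuous in $R$. In both cases (A.1) gives $\pi(v,r)\ge\pi(v',r)$. The first-order condition in $v$ yields

$$rv^{\beta+1}=\frac{vS'(v)}{\beta+1}.$$

Under a take-up floor, the insurer could choose $(v_n,r')$ for any fixed $r'\ge0$ and large $n$. Thus $r$ maximizes $\pi(v,\cdot)$, and $rv^{\beta+1}=S(v)/2\le S^*/2$.

Dividing by the rescaled second best gives (5). □

**Proof of Lemma 3** — Let $a=\operatorname{logit}A(\theta)$ and $t=t(\theta)$. By (6), feasibility reads

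$$\sigma(a)\le\frac1{2y}\int_{-y}^y\sigma(a+t-y+s)\,ds.$$

Since $\sigma(x)$ is a concave function of $e^x$, Jensen's inequality bounds the right side by $\sigma(a+t-y+\ln(\sinh y/y))$. This proves the first claim.

If $a\ge0$, then $\sigma(a+s)+\sigma(a-s)\le2\sigma(a)$, because $\sigma'$ is even and decreases on $[0,\infty)$. So $t<y$ would make the right side smaller than $\sigma(a)$. □

The last two proofs use the function

$$\omega(x,D)=\frac{x(e^D-1)}{1+x(e^D-1)},$$

which lies in $[0,1)$ and is nondecreasing in $D\ge0$. Since $\sigma(\operatorname{logit}x+D)-x=(1-x)\omega(x,D)$, equation (6) gives

$$w(x,R)=(1-x)\int_0^R\omega(x,\rho-s)\,ds.\tag{A.2}$$

**Proof of Lemma 4** — By (7), $k$ is strictly decreasing and tends to infinity at $0$. So $t$ is continuous, strictly increasing, and tends to $-\infty$ at $0$. By Lemmas 1(iv) and 3,

$$\theta_0\le\theta<1\ \text{ and }\ A(\theta)\ge1/2\quad\Longrightarrow\quad t(\theta)\ge y.\tag{A.3}$$

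Thus $\theta_1$ exists and is unique. If $\theta_1\le\theta_0$, the result follows because $w$ is nonnegative and concave in $R$.

Assume that $\theta_1>\theta_0$, and set

$$K=e^{\rho-y}\ge e^y,\qquad h=\frac{\sinh y}y,\qquad b=\frac{1-e^{-y}}y,$$

so that $b<1<h<K$. We prove three claims.

*Claim 1:* $\displaystyle\ln\frac{N(\theta_0)}{N(\theta_1)}\le\frac{2(h-1)}{(K-1)(h-1/K)}$.

By (A.3), $A<1/2$ on $[\theta_0,\theta_1)$. Since $1/k=\theta Z/(1-Z)$ and $Z$ is nondecreasing,

$$(1/k)'\ge\frac Z{1-Z}=\frac{1-A}m.$$

On this interval, (2) therefore gives $-N'/N\le1/m\le2(1/k)'$. Now $k(\theta_1)=K-1$, and $k(\theta_0)\le Kh-1$ by Lemma 3. Integrating gives the bound $2/(K-1)-2/(Kh-1)$, which is the claim.

*Claim 2:* $\displaystyle\mathrm{SW}(\theta_0,y)\ge\frac12\cdot\frac{K-b}{K-h}\,\mathrm{SW}(\theta_0,2y)$.

We have $\omega(x,\rho-s)=(1-e^{s-\rho})\,\sigma(\operatorname{logit}x+\rho-s)$, and the second factor decreases in $s$. By (A.2), for every $x\in(0,1)$,

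$$\frac{w(x,y)}{w(x,2y)}\ge\frac{\int_0^y(1-e^{s-\rho})\,ds}{\int_0^{2y}(1-e^{s-\rho})\,ds}=\frac{K-b}{2(K-h)}.$$

Multiplying by $w(x,2y)$ and integrating over $[\theta_0,1]$ proves the claim.

*Claim 3:* $\displaystyle\ln\frac{K-b}{K-h}\ge\frac{2(h-1)}{(K-1)(h-1/K)}$.

Comparing power series gives $h-b=(\cosh y-1)/y\ge3(h-1)/y$. Also $b+h\ge2-y/2$. By the convexity of $1/(K-x)$,

$$\ln\frac{K-b}{K-h}=\int_b^h\frac{dx}{K-x}\ge\frac{h-b}{K-(b+h)/2}\ge\frac{3(h-1)}{y\,(K-1+y/4)}.$$

It remains to show that

$$h-\frac1K\ge\frac{2y}3\Big(1+\frac y{4(K-1)}\Big).$$

The left side increases with $K$ and the right side decreases, so we may take $K=e^y$. Use $h\ge1+y^2/6$ and multiply by $e^y-1$. It then suffices that

$$2(\cosh y-1)+\Big(\frac{y^2}6-\frac{2y}3\Big)(e^y-1)-\frac{y^2}6\ge0.$$

The terms of degree at most four sum to $y^2(3-3y+y^2)/18>0$. For $n\ge5$, the coefficient of $y^n$ is at least $n(n-5)/(6\,n!)\ge0$. This proves Claim 3.

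Lemma 1(iii) and the three claims now give

$$\mathrm{SW}(\theta_1,y)\ge\frac{N(\theta_1)}{N(\theta_0)}\,\mathrm{SW}(\theta_0,y)\ge\frac12\,\mathrm{SW}(\theta_0,2y).\qquad\square$$

**Proof of Lemma 5** — Since $A'\le Z$,

$$t'=\frac1{\theta(1-\theta)}-\frac{A'}{A(1-A)}\ge\frac m{A\theta(1-\theta)}=\frac{Zk}A>0.\tag{A.4}$$

Suppose that $0<t\le\rho/2$. Let $I=\Phi/N$, $J=\Psi/N$ and $\omega_s=\omega(A(\theta),s)$. We bound the logarithmic derivatives of $J$ and $I$.

By (6), $J=\int_0^t\omega_s\,ds$. As $\partial_x\omega=\omega(1-\omega)/x$, and $\omega_s\le\omega_t$ for $s\le t$,

$$\frac{J'}J\ge\frac{t'\omega_t}J+\frac{A'}A(1-\omega_t).\tag{A.5}$$

Concavity in $R$ gives $\Phi'\le-f\,w(\theta,t)+t'\Phi/t$. By (2), (A.2) and $\rho=d+t$,

$$\frac{I'}I\le\frac{t'}t+\frac{A'}{mZ}\Big(1-\frac1I\int_0^t\omega(\theta,d+s)\,ds\Big).$$

Concavity in the type and Jensen's inequality give $\Phi\le Q\,w(A,t)$, that is,

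$$I\le\int_0^t\omega(A,d+s)\,ds.$$

The definition of $d$ gives $1-\theta+\theta e^{d+s}=1/[Z(1-\omega_s)]$. Therefore

$$\frac{\omega(\theta,d+s)}{\omega(A,d+s)}=1-\frac m{A(1-\theta+\theta e^{d+s})}=1-\frac{mZ}A(1-\omega_s).$$

This ratio and $\omega(A,d+s)$ both increase with $s$. By Chebyshev's integral inequality,

$$\frac1I\int_0^t\omega(\theta,d+s)\,ds\ge\frac{\int_0^t\omega(\theta,d+s)\,ds}{\int_0^t\omega(A,d+s)\,ds}\ge1-\frac{mZ}A\Big(1-\frac Jt\Big).$$

Hence $I'/I\le t'/t+(A'/A)(1-J/t)$. Subtracting (A.5),

$$\Big(\ln\frac\Phi\Psi\Big)'\le\Big(\frac{\omega_t}J-\frac1t\Big)\Big(\frac{A'J}A-t'\Big).$$

The first factor is nonnegative because $J\le t\omega_t$. Since $t\le\rho/2$, we have $J\le t\le d\le k$. Thus $A'J\le Zk$, and the second factor is nonpositive by (A.4). □
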